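\documentclass[12pt]{article}
\usepackage[inner=32mm,outer=31mm,tmargin=30mm,bmargin=40mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tG}{\widetilde G}
\newcommand{\tg}{\widetilde g}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\newtheorem{algo}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sample Size Thresholds of quasi-Monte Carlo Importance Sampling at low Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many nodes self-normalized importance sampling on $[0,1]^d$ needs before a careful choice of nodes improves on Monte Carlo. The densities are $\exp(-\beta|G|^2)$, where $G$ is smooth and vanishes non-degenerately on a manifold of positive dimension. The dimension $d$ is fixed, the integrands are smooth, and the nodes and positive weights do not depend on $G$. For deterministic rules in the worst case the threshold is $n=\beta^{d/2+o(1)}$. For random rules that must succeed with probability tending to one, uniformly over smooth perturbations of $G$ of size $1/\log n$, it is $n=\beta^{(d-1)/2+o(1)}$. Below the threshold the Monte Carlo error cannot be improved by a power of $n$. Above it every polynomial rate is attainable. The saving of one dimension comes from a construction of Kakeya type.
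\end{abstract}

{\bf Classification. Primary: 65C05; Secondary: 11K38, 42B10, 62F15.}

\section{Introduction}

If a probability measure $\pi$ on $[0,1]^d$ is known only through an unnormalized density $u$, its expectations are ratios
\[
S(f,u)=\frac{\int_{[0,1]^d}f(x)u(x)\,\rd x}{\int_{[0,1]^d}u(x)\,\rd x}.
\]
They are hard to compute when $\pi$ is concentrated. For fixed $d\ge2$ we consider
\[
u_{G,\beta}(x)=\exp(-\beta|G(x)|^2),\qquad G\colon[0,1]^d\to\R^m,\quad 1\le m\le d-1,\quad\beta\ge1.
\]
This is the Boltzmann density of the Hamiltonian $|G|^2$ at inverse temperature $\beta$. It is also the posterior density, under a uniform prior, of $d$ parameters given $m$ observations with Gaussian noise of variance $1/(2\beta)$. In that case $G$ is the forward map minus the data. We assume that $G$ is regular, see Definition~\ref{def:reg}. Then $\pi$ concentrates near the $(d-m)$-dimensional manifold $\{G=0\}$, and $\int u_{G,\beta}$ is of order $\beta^{-m/2}$.

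We study the following method.

\begin{algo}\label{alg:IS}
Importance sampling with prescribed nodes:
\begin{enumerate}
\item Without knowledge of $f$ and $G$, choose at most $n$ nodes $x_i\in[0,1]^d$ and weights $a_i>0$, deterministically or at random.
\item Return
\[
Q(f,u)=\frac{\sum_i a_if(x_i)u(x_i)}{\sum_i a_iu(x_i)}\qquad(\text{with }0/0:=0).
\]
\end{enumerate}
\end{algo}

We call $Q$ a \emph{rule}. For independent uniform nodes, equal weights and $|f|\le1$, the mean square error is at most $4\int u^2/(n(\int u)^2)$, see \cite[Theorem~2.1]{APSS}. The Monte Carlo error is therefore at most a constant times
\[
\mathrm{MC}(n,\beta):=\min\big\{1,(\beta^{m/2}/n)^{1/2}\big\}.
\]
For a deterministic point set $P_n$ and equal weights, Dick, Rudolf and Zhu \cite{DRZ} proved
\begin{equation}\label{eq:DRZ}
|S(f,u)-Q(f,u)|\le4\,\frac{\|f\|_{H_1}\|u\|_D}{\int u}\,D_{\lambda_d}(P_n).
\end{equation}
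Here $D_{\lambda_d}$ is the star-discrepancy and both norms are of Hardy--Krause type. The ratio $\|u\|_D/\int u$ is typically at least of order $\beta^{d/2}$, see Section~\ref{sec:ex}. So in the whole range $\beta^{m/2}\ll n\ll\beta^{d/2}$ Monte Carlo is already accurate, while \eqref{eq:DRZ} gives no information. Can any choice of nodes beat Monte Carlo there?

Theorems~\ref{thm:upper} and~\ref{thm:lower} and Remark~\ref{rem:compare} give the following answer. Errors are taken over the unit ball of $C^r$. In the upper bounds $\eps>0$ and $\alpha\ge1$ are arbitrary, and $r$ is large in terms of them. The lower bounds hold for every $r$.
\begin{enumerate}
\item If $n\le c\beta^{d/2}$, every deterministic rule has error at least $c\,\mathrm{MC}(n,\beta)$ for some $G$ from a fixed $C^r$-bounded class. For $\beta^{d/2}\le n^{1-\eps}$ a product rule has error $O(n^{-\alpha})$.
\item There is an explicit random rule such that, for every regular $G$, with probability tending to one,
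\begin{equation}\label{eq:main}
|S(f,u_{G,\beta})-Q(f,u_{G,\beta})|\le C\|f\|_{C^r}\,n^{-\alpha}
\qquad\text{whenever}\quad\beta^{(d-1)/2}\le n^{1-\eps}.
\end{equation}
In the same range a subset of its nodes, with equal weights, has error at most $C\beta^{(d+m-1)/4}n^{-1+\eps}$. Both bounds hold simultaneously for all maps within $C^r$-distance $1/\log n$ of $G$.
\item If $n\le\beta^{(d-1)/2-\eps}$, then for every random rule there is a regular quadratic map $G$ for which the same locally uniform error is at least $n^{-o(1)}\mathrm{MC}(n,\beta)$, with probability bounded away from zero.
\end{enumerate}
Thus, for the locally uniform error, randomization lowers the threshold by exactly one dimension, whatever $m$ is. For $m=d-1$ it closes the gap above: the equal weight bound is then, up to $n^\eps$, the square of the Monte Carlo error.

The rule in \eqref{eq:main} places its nodes on a small number of pieces of hyperplanes. This does no harm unless one of the pieces is tangent to $\{G=0\}$. Parallel hyperplanes, and continuously varying ones, will in general have such tangencies. We let the normal vector perform a Cauchy random walk, and show in Lemma~\ref{lem:walk} that tangencies then become unlikely. For the lower bound we show that a rule with fewer nodes has large Fourier coefficients in every hyperplane of frequencies. By Lemma~\ref{lem:dir}, so many directions cannot be avoided.

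Two limitations should be noted. The third statement needs the uniformity in a neighbourhood of $G$, and we do not know whether it holds for the error at $G$ alone. Also, the constants depend on $d$ and $G$, and the failure probability decays slowly, so the results concern exponents rather than practical sample sizes.

\emph{Related Literature.} The cost of Monte Carlo importance sampling is studied in \cite{APSS,CD,MN}. For the quasi-Monte Carlo version our starting point is \cite{DRZ}, and rates for unbounded integrands are proved in \cite{DH}. The work closest to our question is \cite{SSW}. There an error bound for prior-based lattice rules is shown to deteriorate as the noise decreases, and a proposal based on the Laplace approximation at a unique minimizer is shown to be robust. See also \cite{HWW,Tang} for error bounds under concentration. We are not aware of earlier lower bounds for arbitrary nodes in this problem, or of a rule of the form of Algorithm~\ref{alg:IS} that beats Monte Carlo for all regular $G$ when $n\ll\beta^{d/2}$.

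Several ideas come from elsewhere. That the typical error of a random rule can be far below its mean square error is the basis of median methods \cite{GL,PO}. Lemma~\ref{lem:walk} is a relative of the estimates for projections of random Cantor sets in \cite{PS}, which go back to Besicovitch. Thinning by vector balancing is used in \cite{BJ,DM}. The lower bound uses the Fourier method of Beck and Montgomery \cite{Beck,Mont}. The smoothing argument in Lemma~\ref{lem:dir} is modelled on Falconer's work on $k$-plane integrals \cite{Fal}.

\section{Sheared lattices and error bounds}

We write $\|f\|_{C^r}=\max_{|\gamma|\le r}\sup|\partial^\gamma f|$, $e(t)=\exp(2\pi it)$ and $\widehat F(\xi)=\int F(x)e(-\xi\cdot x)\,\rd x$. For a rule we put $\nu=\sum_ia_i\delta_{x_i}$ and $\nu(F)=\int F\,\rd\nu$. In every dimension, $\phi$ is a fixed smooth function with values in $[0,1]$ and support in $\{|x|<1\}$, equal to $1$ on $\{|x|\le1/2\}$.

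\begin{definition}[Regular map]\label{def:reg}
A map $G\in C^\infty([0,1]^d,\R^m)$ is \emph{regular} if it has a zero and if, at every zero $x$, the vectors $\partial_iG(x)$ with $0<x_i<1$ span $\R^m$.
\end{definition}

\begin{definition}[Local error]
For $r\in\mathbb N$ and $\eta>0$ let
\[
\err_{r,\eta}(Q,G,\beta)=\sup\big|S(f,u_{\tG,\beta})-Q(f,u_{\tG,\beta})\big|,
\]
where the supremum is over all smooth $f$ and $\tG$ with $\|f\|_{C^r}\le1$ and $\|\tG-G\|_{C^r}\le\eta$.
\end{definition}

\begin{remark}\label{rem:sard}
Let $G$ be any smooth map. By Sard's theorem on each face of the cube, for almost all data $y\in\R^m$ the map $G-y$ is regular or has no zero. A smooth positive prior density $p$ is also covered by our upper bounds for the local error, because $S(f,pu)=S(fp,u)/S(p,u)$, and likewise for $Q$.
\end{remark}

In this section $G$ is a fixed regular map. The constants $c,C>0$ may depend on $d$, $G$ and the parameters $q,\eps,\alpha$ below, and on nothing else.

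We remove the boundary by a standard substitution. Let $\varphi\in C^\infty(\R)$ be $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\varphi'>0$ on $(0,1)$. For $x\in\R^d$ put
\[
\Phi(x)=(\varphi(x_1),\dots,\varphi(x_d)),\qquad J(x)=\prod_{i=1}^d\varphi'(x_i),\qquad g=G\circ\Phi,\qquad\tg=\tG\circ\Phi.
\]
Then $\int_{[0,1]^d}F=\int_{\R^d}(F\circ\Phi)J$. By regularity, $Dg$ has rank $m$ on $Z=\{g=0\}$, so $Z$ is a manifold of dimension $d-m\ge1$.

Let $B=[-1,2]^d$. By compactness and the inverse function theorem there is $\eta_0>0$ with the following properties whenever $\|\tG-G\|_{C^1}\le\eta_0$. At every $x\in B$ with $|\tg(x)|\le\eta_0$, the singular values of $D\tg(x)$ are at least $c$, and $\dist(x,Z)\le C|g(x)|$. Moreover, using $\tg$ as $m$ of $d$ local coordinates,
\begin{equation}\label{eq:vol}
\int_Be^{-\beta|\tg|^2/2}\le C\beta^{-m/2},\qquad\int_{[0,1]^d}u_{\tG,\beta}\ge c\beta^{-m/2}\qquad(\beta\ge1).
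\end{equation}
For the second bound note that $G$ has a zero in the open cube: at a boundary zero one can move the boundary coordinates inwards and solve for the others.

Finally, fix a smooth $\psi\ge0$ with support in $(-1,1)$ and $\sum_{j\in\Z}\psi(t-j)=1$.

\begin{algo}\label{alg:lat}
Sheared lattice rule with integer parameters $K\ge3$ and $1\le M\le N$:
\begin{enumerate}
\item Draw independently a uniform unit vector $\omega\in\R^d$, a uniform $W_0\in[0,1)^{d-1}$, and Cauchy vectors $Y_j\in\R^{d-1}$, $j\in\Z$, with density proportional to $(1+|w|^2)^{-d/2}$.
\item Define $W_j\in[0,1)^{d-1}$ by $W_j-W_{j-1}\equiv Y_j/K$ modulo $\Z^{d-1}$. Put $\theta_j=(W_j,1)$, $\psi_j(x)=J(x)\psi(K\omega\cdot x-j)$ and
\[
\mathcal L_j=\{x\in\R^d\colon Nx_1,\dots,Nx_{d-1}\in\Z,\ M\theta_j\cdot x\in\Z\}.
\]
\item For every $j$ and $x\in\mathcal L_j$ with $\psi_j(x)>0$, take the node $\Phi(x)$ with weight $\psi_j(x)/(MN^{d-1})$.
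\end{enumerate}
\end{algo}

At most $\sqrt dK+3\le2dK$ of the $\psi_j$ are non-zero, and each lattice has at most $MN^{d-1}$ points in $(0,1)^d$. Hence there are at most $2dKMN^{d-1}$ nodes.

\subsection{Transversality of the random directions}

Let $B_j=\{x\in B\colon|K\omega\cdot x-j|\le2\}$, a neighbourhood of the support of $\psi_j$. We show that $\theta_j$ is unlikely to be normal to $Z$ anywhere in $B_j$.

\begin{lemma}\label{lem:walk}
There is an event $\mathcal E$ of probability at least $1-C(\log K)^{-1/2}$ on which $1/K\le\eta_0$ and the following holds. If $\|\tG-G\|_{C^1}\le1/K$, $j\in\Z$, $x\in B_j$ and $|\tg(x)|\le1/K$, then
\begin{equation}\label{eq:trans}
|\theta_j-D\tg(x)^T\tau|\ge1/K\qquad\text{for all }\tau\in\R^m.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $K$ is large, since otherwise $\mathcal E=\emptyset$ will do.

{\bf Discretization:} Let $\mathcal N=\{(z,\tau)\in Z\times\R^m\colon\partial_dg(z)\cdot\tau=1\}$. On $\mathcal N$ we can write $Dg(z)^T\tau=(w,1)$. Locally the defining equation can be solved for one component of $\tau$. So $\mathcal N$ is a manifold of dimension $d-1$, and the map $(z,\tau)\mapsto z$ has rank $d-m\ge1$ on it.

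Suppose that \eqref{eq:trans} fails. Then $|\tau|\le C$, and there is $z\in Z$ with $|z-x|\le C/K$ and $|\theta_j-Dg(z)^T\tau|\le C/K$. After multiplying $\tau$ by $1+O(1/K)$, we obtain a point of a fixed compact subset of $\mathcal N$ with
\[
|K\omega\cdot z-j|\le C,\qquad|W_j-w|\le C/K.
\]
Cover this compact set by finitely many images of $\{|\zeta|\le1\}\subset\R^{d-1}$ under charts defined near $\{|\zeta|\le2\}$. It suffices to treat one chart. It gives smooth functions $z(\zeta)$ and $w(\zeta)$ with $\|Dz(\zeta)\|\ge c$. Put $t(\zeta)=\omega\cdot z(\zeta)$.

For a constant $A\ge1$, call $(\zeta,j)\in K^{-1}\Z^{d-1}\times\Z$ a \emph{hit} if
\[
|\zeta|\le2,\qquad|Kt(\zeta)-j|\le A,\qquad\dist(W_j-w(\zeta),\Z^{d-1})\le A/K.
\]
If $A$ is large enough, a failure of \eqref{eq:trans} produces a hit with $|\zeta|\le3/2$. Let $\mathcal E$ be the event that no chart has such a hit.

Each $W_j$ is uniform and independent of $\omega$ and of all the $Y_i$. Given $\omega$, each $\zeta$ therefore takes part in at most $CK^{1-d}$ hits on average. So the total number $H$ of hits satisfies
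\begin{equation}\label{eq:hits}
\mathbb E(H\mid\omega)\le C.
\end{equation}
Let $\delta=(\log K)^{-1/2}$. Since $\|Dz(\zeta)\|\ge c$, we have $\mathbb P(|\nabla t(\zeta)|<\delta)\le C\delta$ for each $\zeta$. Hence a hit with $|\nabla t(\zeta)|<\delta$ occurs with probability at most $C\delta$.

{\bf One hit produces many:} Fix $\omega$. Suppose that there is a hit with $|\zeta|\le3/2$ and $|\nabla t(\zeta)|\ge\delta$. Let $(\zeta_*,j_*)$ be the first one, ordering by $j$ and breaking ties in a fixed way. Then $j_*$ is a stopping time for the walk. For a large constant $C_1$, consider the grid points $\zeta$ for which $\zeta-\zeta_*$ makes an angle of at most $\pi/3$ with $\nabla t(\zeta_*)$ and
\[
\frac{C_1}{\delta K}\le\varrho:=|\zeta-\zeta_*|\le\frac{\delta}{C_1}.
\]
Taylor's formula gives $\delta\varrho/4\le t(\zeta)-t(\zeta_*)\le C\varrho$. With $j=\lceil Kt(\zeta)\rceil$ and $s=(j-j_*)/K$ it follows that $\delta\varrho/8\le s\le C\varrho$.

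The Cauchy law is $1$-stable. Given the walk up to time $j_*$, the increment $W_j-W_{j_*}$ is thus, modulo $\Z^{d-1}$, a vector with density $c_ds(s^2+|w|^2)^{-d/2}$. Also $\dist(W_{j_*}-w(\zeta),\Z^{d-1})\le C\varrho$. So $(\zeta,j)$ is a hit with conditional probability at least $c\delta(K\varrho)^{1-d}$. Summing over $\zeta$, the conditional expectation of $H$ is at least
\[
c\delta\log(\delta^2K/C_1^2)\ge c'(\log K)^{1/2}.
\]
By \eqref{eq:hits}, the hit $(\zeta_*,j_*)$ exists with probability at most $C(\log K)^{-1/2}$.
\end{proof}

\subsection{Integration error of the sheared lattices}

In this subsection let $q\ge d+1$ be an integer, $L\ge K$, $\beta\ge1$ and $\|\tG-G\|_{C^{q+1}}\le1/K$. Put $u=u_{\tG,\beta}$ and $U=u\circ\Phi$. The chain rule gives
\begin{equation}\label{eq:der}
|\partial^\gamma U|\le C\beta^{|\gamma|/2}e^{-\beta|\tg|^2/2},\qquad|\gamma|\le q.
\end{equation}

\begin{lemma}\label{lem:four}
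Let $\chi$ be smooth and supported in $B_j$, with $|\partial^\gamma\chi|\le L^{|\gamma|}$ for $|\gamma|\le q$. On $\mathcal E$ we have, for all $\xi\ne0$ and $t\ne0$,
\begin{align}
|\widehat{\chi U}(\xi)|&\le C\beta^{-m/2}\big((L+\sqrt\beta)/|\xi|\big)^q,\label{eq:fa}\\
|\widehat{\chi U}(t\theta_j)|&\le C\beta^{-m/2}(KL/|t|)^q.\label{eq:fb}
\end{align}
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:der} and \eqref{eq:vol} by $q$ integrations by parts. For the second write $U=\ell_1(\tg)+\ell_2(\tg)$, where
\[
\ell_1(y)=\phi(Ky)e^{-\beta|y|^2},\qquad\ell_2(y)=(1-\phi(Ky))e^{-\beta|y|^2}.
\]
We have $|\partial^\gamma e^{-\beta|y|^2}|\le C|y|^{-|\gamma|}e^{-\beta|y|^2/2}$, and $|y|\ge1/(2K)$ on the support of $\ell_2$. So the derivatives of order $q$ of $\chi\,\ell_2(\tg)$ are at most $CL^qe^{-\beta|\tg|^2/2}$. Integration by parts in $x_d$ gives \eqref{eq:fb} for this term.

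Near the support of $\chi\,\ell_1(\tg)$, let $v(x)$ be the orthogonal projection of $\theta_j$ onto $\ker D\tg(x)$. Its derivatives up to order $q$ are bounded by $C$, and $|v|\ge1/K$ on the support by \eqref{eq:trans}. There the field $V=v/|v|^2$ satisfies
\[
V\cdot\theta_j=1,\qquad D\tg\,V=0,\qquad|\partial^\gamma V|\le CK^{1+|\gamma|}.
\]
Put $\mathcal Dh=\operatorname{div}(hV)$. Since $\ell_1(\tg)$ is constant along $V$, integration by parts yields
\[
\int\chi\,\ell_1(\tg)\,e(-t\theta_j\cdot x)\,\rd x=(2\pi it)^{-q}\int(\mathcal D^q\chi)\,\ell_1(\tg)\,e(-t\theta_j\cdot x)\,\rd x.
\]
Now use $|\mathcal D^q\chi|\le C(KL)^q$ and \eqref{eq:vol}.
\end{proof}

\begin{theorem}\label{thm:lat}
Let $Q$ be the rule of Algorithm~\ref{alg:lat}, and let $f$ be smooth with $|\partial^\gamma f|\le L^{|\gamma|}$ for $|\gamma|\le q$. Put
\[
\Delta=K(KL/M)^q+KN(\sqrt\beta/N)^q.
\]
On $\mathcal E$ we have $|\nu(fu)-\int fu|\le C\Delta\int u$ and $|S(f,u)-Q(f,u)|\le C\Delta$.
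\end{theorem}

\begin{proof}
Let $\chi_j=(f\circ\Phi)\psi_j$. Up to a constant factor it satisfies the assumptions of Lemma~\ref{lem:four}. By Poisson summation,
\[
\nu(fu)-\int fu=\sum_j\sum_{\xi\in\mathcal L_j^*\setminus\{0\}}\widehat{\chi_jU}(\xi).
\]
The dual lattice $\mathcal L_j^*$ consists of the vectors $\xi=hM\theta_j+N(l,0)$ with $h\in\Z$ and $l\in\Z^{d-1}$, and $|\xi|\ge c(M|h|+N|l|)$.

Fix $j$. By \eqref{eq:fb}, the terms with $l=0$ contribute at most $C\beta^{-m/2}(KL/M)^q$. By \eqref{eq:fa} and $q\ge d+1$, the others contribute at most
\[
C\beta^{-m/2}\frac NM\Big(\frac{L+\sqrt\beta}N\Big)^q\le C\beta^{-m/2}\Big(\Big(\frac LM\Big)^q+N\Big(\frac{\sqrt\beta}N\Big)^q\Big).
\]
Summing over at most $2dK$ indices $j$ and using \eqref{eq:vol} proves the first claim. The second follows from $|Q(f,u)|\le1$ and the identity
\begin{equation}\label{eq:ratio}
Q(f,u)-S(f,u)=\frac{\big(\nu(fu)-\int fu\big)-Q(f,u)\big(\nu(u)-\int u\big)}{\int u}.\qedhere
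\end{equation}
\end{proof}

\subsection{Explicit error bounds}

To pass to equal weights we use two known results.
\begin{enumerate}
\item[(GS)] Let $v_1,\dots,v_T$ be vectors of norm at most $1$ in a real Hilbert space and let $p_1,\dots,p_T\in[0,1]$. The Gram--Schmidt walk produces random $X_i\in\{0,1\}$ with $\mathbb E\exp\langle h,\sum_i(X_i-p_i)v_i\rangle\le\exp(5\|h\|^2)$ for all $h$, see \cite[Theorem~1.3]{BDGL}. In particular, this inner product exceeds $t\|h\|$ in modulus with probability at most $2e^{-t^2/20}$.
\item[(KT)] In the supremum norm, the unit ball of $C^r([0,1]^d)$ has a $\delta$-net of at most $\exp(C_{d,r}\delta^{-d/r})$ elements for every $\delta\in(0,1)$, see \cite{KT}.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $\eps\in(0,1)$, $\alpha\ge1$, $\kappa=\eps/(8d)$ and $r=1+\lceil(\alpha+2d)/\kappa\rceil$. For every $n$ and $\eta\in[n^{-\kappa},1/3]$ there are random rules $Q$ and $Q'$ with at most $n$ nodes, depending only on $d,\eps,n,\eta$, such that $Q'$ has equal weights and the following holds. For every regular $G$, with probability at least $1-C(\log(1/\eta))^{-1/2}$,
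\begin{align}
\err_{r,\eta}(Q,G,\beta)&\le Cn^{-\alpha},\label{eq:upw}\\
\err_{r,\eta}(Q',G,\beta)&\le C\beta^{(d+m-1)/4}\,n^{-1+\eps}\label{eq:upe}
\end{align}
simultaneously for all $\beta\ge1$ with $\beta^{(d-1)/2}\le n^{1-\eps}$. The constant $C$ depends only on $d,G,\eps,\alpha$.
\end{theorem}

\begin{proof}
We may assume that $n$ is large, since otherwise the probability bound is void. Let $Q$ be the rule of Algorithm~\ref{alg:lat} with
\[
K=\lfloor1/\eta\rfloor,\qquad M=\lceil n^{3\kappa}\rceil,\qquad N=\big\lfloor(n/(2dKM))^{1/(d-1)}\big\rfloor.
\]
It has at most $n$ nodes. Also $K\le n^\kappa$, $N^{d-1}\ge cn^{1-4\kappa}$ and $M\le N$.

{\bf Proof of \eqref{eq:upw}:} Apply Theorem~\ref{thm:lat} with $L=K$ and $q=r-1$. We have $KL/M\le n^{-\kappa}$, $\sqrt\beta/N\le Cn^{-\kappa}$ and $KN\le n$. Hence $\Delta\le Cn^{1-\kappa q}\le Cn^{-\alpha}$.

{\bf Construction of $Q'$:} The lattice $\mathcal L_j$ lies on the hyperplanes $\Sigma_{j,h}=\{M\theta_j\cdot x=h\}$, $h\in\Z$. We identify each of them with $\R^{d-1}$ through the first $d-1$ coordinates. Let $\sigma=(d-1)/2+\kappa$. Let $\mathcal H$ be the orthogonal sum of the Sobolev spaces $H^\sigma(\Sigma_{j,h})$, over all $h$ and all $j$ with $\psi_j\ne0$. Point evaluations on $H^\sigma(\R^{d-1})$ have a common finite norm.

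If the $i$th node comes from $x\in\mathcal L_j\cap\Sigma_{j,h}$, let $v_i\in\mathcal H$ be the normalized representer of evaluation at $x$ in the component $(j,h)$, and let $p_i=\psi_j(x)/\|J\|_\infty$. Apply (GS) and keep the nodes with $X_i=1$. Give each the weight $a=\|J\|_\infty/(MN^{d-1})\le CK/n$. This is $Q'$. Its measure $\nu'$ satisfies
\[
\nu'(fu)-\nu(fu)=a\,Y(fu),\qquad Y(fu):=\sum_i(X_i-p_i)f(x_i)u(x_i).
\]

{\bf Estimation of $Y$:} Condition on an outcome of Algorithm~\ref{alg:lat} in $\mathcal E$, and fix admissible $f,\tG,\beta$. Choose cutoffs $\chi_j,\chi_j'\ge0$ supported in $B_j$, with derivatives of order $l$ bounded by $CK^l$, such that $\chi_j=1$ on the support of $\psi_j$ and $\chi_j'=1$ on the support of $\chi_j$. Let $F\in\mathcal H$ have the components $\chi_j(f\circ\Phi)U|_{\Sigma_{j,h}}$. Then $Y(fu)$ is a constant multiple of $\langle F,\sum_i(X_i-p_i)v_i\rangle$.

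Poisson summation in $x_d$, together with \eqref{eq:vol}, \eqref{eq:fb} and $M\ge K^2$, gives
\[
\sum_h\int_{\Sigma_{j,h}}\chi_j'U=M\sum_h\widehat{\chi_j'U}(hM\theta_j)\le CM\beta^{-m/2}.
\]
By \eqref{eq:der}, the squared derivatives of order $l\le d$ of $\chi_j(f\circ\Phi)U$ are at most $C(K^2\beta)^l\chi_j'U$. So the squared $H^l$-norms of the components of $F$ add up to at most $C(K^2\beta)^lKM\beta^{-m/2}$. Interpolation between $l=0$ and $l=d$ gives
\[
\|F\|_{\mathcal H}\le C\Lambda,\qquad\Lambda:=K^{\sigma+1/2}M^{1/2}\beta^{\sigma/2-m/4}\ge1.
\]

{\bf Proof of \eqref{eq:upe}:} We have $\beta\le n^2$ and $2d/r\le\kappa$. By (KT), the admissible triples $(f,\tG,\beta)$ have an $n^{-2}$-net, in the supremum norm, of at most $\exp(Cn^\kappa)$ admissible triples. Passing to the nearest triple of the net changes $fu$ by at most $C/n$, hence $Y(fu)$ by at most $C$. It changes $\Lambda$ by a bounded factor. By (GS) and a union bound, with conditional probability at least $1-1/n$ we have $|Y(fu)|\le Cn^{\kappa/2}\Lambda$ for all admissible triples. Then \eqref{eq:vol} gives
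\[
\frac{|\nu'(fu)-\nu(fu)|}{\int u}\le Cn^{\kappa/2}K^{\sigma+3/2}M^{1/2}\beta^{\kappa/2}\,\frac{\beta^{(d+m-1)/4}}n\le Cn^{\kappa(d+9)/2}\,\frac{\beta^{(d+m-1)/4}}n.
\]
Since $\kappa(d+9)/2\le\eps$, Theorem~\ref{thm:lat} and \eqref{eq:ratio} finish the proof.
\end{proof}

Other parameters give a bound for the weighted star-discrepancy of \cite{DRZ}. For the measure $\pi$ with density proportional to $u$, and a rule with node set $P$, it is
\[
D_\pi(w,P)=\sup_{z\in[0,1]^d}\Big|\sum_iw_i\mathbf 1_{[0,z)}(x_i)-\pi([0,z))\Big|,\qquad w_i=\frac{a_iu(x_i)}{\nu(u)}.
\]
By \cite[Theorem~1]{DRZ}, $|S(f,u)-Q(f,u)|\le\|f\|_{H_1}D_\pi(w,P)$.

\begin{corollary}\label{cor:disc}
Let $\eps\in(0,1)$ and $2\le n\le\beta^{d/2}$. There is a random rule with at most $n$ nodes, depending only on $d,\eps,n,\beta$, such that for every regular $G$ and $u=u_{G,\beta}$, with probability at least $1-C(\log n)^{-1/2}$,
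\[
D_\pi(w,P)\le C\,\Xi\,\beta^{(d-1)/2}n^{-1+\eps}.
\]
Here $\Xi$ is the largest value of the one-dimensional marginal densities of $\pi$.
\end{corollary}

\begin{proof}
As $\Xi\ge1$, we may assume that $n$ is large and $\beta^{(d-1)/2}\le n^{1-\eps}$. With $\kappa=\eps/(8d)$ take
\[
K=\lfloor n^\kappa\rfloor,\qquad N=\lceil\sqrt\beta\,n^\kappa\rceil,\qquad M=\lfloor n/(2dKN^{d-1})\rfloor,\qquad L=Mn^{-2\kappa}.
\]
Then $M\le\sqrt\beta\le N$ and $L\ge cn^{1-(d+2)\kappa}\beta^{-(d-1)/2}\ge K$. For $q\ge2/\kappa$ we have $\Delta\le C/n$. The functions $f^-(x)=\prod_i\varphi(L(z_i-x_i))$ and $f^+(x)=\prod_i\varphi(1+L(z_i-x_i))$ satisfy
\[
f^-\le\mathbf 1_{[0,z)}\le f^+,\qquad S(f^+-f^-,u)\le2d\,\Xi/L,\qquad|\partial^\gamma f^\pm|\le CL^{|\gamma|}.
\]
Theorem~\ref{thm:lat} applied to $f^\pm$ gives $D_\pi(w,P)\le C/n+2d\,\Xi/L$.
\end{proof}

\begin{remark}\label{rem:compare}
Two classical rules serve for comparison.

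(a) Take the nodes $\Phi(x)$, $x\in N^{-1}\Z^d\cap(0,1)^d$, with weights $J(x)N^{-d}$ and $N=\lfloor n^{1/d}\rfloor$. If $G$ has a zero, then $\int u_{G,\beta}\ge c\beta^{-d/2}$. So Poisson summation, \eqref{eq:der} and \eqref{eq:ratio} bound the error by $C\|f\|_{C^q}\beta^{d/2}(\sqrt\beta/N)^q$. Here $C$ depends on $G$ only through $\|G\|_{C^q}$. For $\beta^{d/2}\le n^{1-\eps}$ and large $q$ the error is thus $O(n^{-\alpha})$.

(b) For independent uniform nodes and $\eta\le\eta_0$, Bernstein's inequality and the net from the proof of Theorem~\ref{thm:upper} give $\err_{r,\eta}\le Cn^\eps\,\mathrm{MC}(n,\beta)$ with probability at least $1-1/n$. So Monte Carlo attains its usual rate, up to $n^\eps$, also for the local error.
\end{remark}

\section{Lower bounds}

We now consider an arbitrary rule, which may depend on $m$ and $\beta$. In this section constants depend only on $d$ and $r$.

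Put $k=d-m$ and $X=[1/3,2/3]^d$, and write $x=(x',x'',x_d)\in\R^k\times\R^{m-1}\times\R$. We test the rule on the quadratic maps
\begin{equation}\label{eq:fam}
G(x)=\big(x''-Ex',\ x_d-\tfrac12x'\cdot Ax'-b\cdot x'\big)-y.
\end{equation}
Here $A$ is a symmetric $k\times k$ matrix with spectral norm $\|A-I\|\le1/2$, and $E$ is an $(m-1)\times k$ matrix with $\|E\|\le1$. The vectors $b\in\R^k$ and $y=(y'',y_m)\in\R^m$ have length at most $C_0$. For $m=1$ the variables $x''$, $y''$, $E$ and $t$ below are absent.

The map $G$ vanishes at $x$, with $(-p,t,1)\in\R^k\times\R^{m-1}\times\R$ normal to its zero set there, if and only if
\begin{equation}\label{eq:inc}
b=p-E^Tt-Ax',\qquad y''=x''-Ex',\qquad y_m=x_d-\tfrac12x'\cdot Ax'-b\cdot x'.
\end{equation}
If in addition $x\in X$ and $(p,t)\in[-1,1]^{d-1}$, we call $(-p,t,1)$ an \emph{admissible normal} of $G$ at $x$. We fix $C_0=C_0(d)$ so large that \eqref{eq:inc} gives $|b|,|y|\le C_0$ for all such $x,p,t$ and all $A,E$.

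We take $d$ copies of this family. In the $i$th copy the coordinates $x_i$ and $x_d$ are exchanged, also in the definition of admissible normals. Let $\mathcal G$ consist of the members that are regular and have a zero in $X$. By Remark~\ref{rem:sard}, regularity excludes only a null set. Let $\mathsf P$ be the normalized Lebesgue measure on the parameters of $\mathcal G$. The local error is lower semicontinuous in these parameters and in the nodes and weights, hence measurable.

\subsection{Local error and Fourier transform of the nodes}

\begin{lemma}\label{lem:loc}
There are $c_1,c_2,C>0$ with the following property. Let $\eta\in(0,1]$, $s=c_1\eta$, $R=\sqrt\beta\ge1/s$, $x_0\in X$ and $\chi(x)=\phi((x-x_0)/s)$. Suppose that $G\in\mathcal G$ has the admissible normal $\xi_0$ at $x_0$, and that $\mathsf e:=\err_{r,\eta}(Q,G,\beta)\le c_2s^{d+r}$. Then $\nu(\chi)>0$, and the probability measure $\mu=\chi\nu/\nu(\chi)$ satisfies
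\[
\int_{\Gamma(\xi_0)}|\widehat\mu(\xi)|^2\frac{\rd\xi}{|\xi|^l}\le Cs^{-2d-2r}\big(1+\mathsf e^2R^{k-l}\big),\qquad l\in\{0,1\},
\]
where $\Gamma(\xi_0)=\{\xi\colon|\xi|\le c_2R,\ \dist(\xi,\R\xi_0)\le c_2s|\xi|\}$.
\end{lemma}

\begin{proof}
We may assume that $G$ has the form \eqref{eq:fam}. We regard $u=u_{G,\beta}$ as a function on $\R^d$ and put
\[
h(x)=\phi\big((x'-x_0')/s\big)\,\phi\big(G(x)/s\big),\qquad\Psi=hu.
\]
The support of $h$ lies within distance $Cs$ of $x_0$. So $\chi\,h(\cdot-z)=0$ unless $|z|\le C's$.

{\bf Removing the normalization:} For $|z|\le C's$ put
\[
G_z(x)=G(x)+\phi(6(x-x_0))\big(G(x-z)-G(x)\big),\qquad u_z=u_{G_z,\beta}.
\]
If $c_1$ is small, then $\|G_z-G\|_{C^r}\le\eta$ and $\int_{[0,1]^d}u_z\le CR^{-m}$, and $u_z=u(\cdot-z)$ on the support of $\chi$. With $\lambda_z=\int u_z/\nu(u_z)$, the definition of $\mathsf e$ gives
\begin{equation}\label{eq:lz}
\Big|\lambda_z\nu(fu_z)-\int fu_z\Big|\le C\mathsf eR^{-m}\|f\|_{C^r}.
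\end{equation}

Let $f_0\ge0$ be smooth with $\|f_0\|_{C^r}\le C$, equal to $0$ for $|x-x_0|\le1/6$ and to $1$ for $|x-x_0|\ge1/4$. Then $f_0u_z=f_0u$ for all $z$. The zero set of $G$ is an unbounded connected graph through $x_0$. It crosses the shell $1/4\le|x-x_0|\le1/3$, which lies in the cube, so $\int f_0u\ge cR^{-m}$. By \eqref{eq:lz} we have $\nu(f_0u)>0$ if $c_2$ is small.

Scaling $\nu$ changes neither $Q$ nor $\mu$, so we may assume $\nu(f_0u)=\int f_0u$. Now \eqref{eq:lz} with $f=f_0$ gives $|\lambda_z-1|\le C\mathsf e$ for every $z$. Hence \eqref{eq:lz} remains true with $\lambda_z$ replaced by $1$.

Let $\mu_0$ be the signed measure $\chi\,(\rd\nu-\rd x)$. Taking $f=\chi\,h(\cdot-z)$ we find
\[
\Big|\int\Psi(x-z)\,\rd\mu_0(x)\Big|\le C\mathsf eR^{-m}s^{-r}\,\mathbf 1_{\{|z|\le C's\}},\qquad z\in\R^d.
\]
Integrate over $z$ and use $\int\Psi\ge cs^kR^{-m}$. This gives $|\nu(\chi)-\int\chi|\le C\mathsf es^{-r}$, and so $\nu(\chi)\ge cs^d$. Plancherel's theorem gives
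\begin{equation}\label{eq:planch}
\int|\widehat\mu_0|^2|\widehat\Psi|^2\le C\mathsf e^2R^{-2m}s^{-2r}.
\end{equation}

{\bf Estimation of $\widehat\Psi$:} Write $\xi=(\xi',\tau)\in\R^k\times\R^m$ and $G(x)=(x'',x_d)-P(x')$. Substituting $w=G(x)$ for $(x'',x_d)$ gives $\widehat\Psi(\xi)=\widehat\ell(\tau)\,I(\xi)$, where
\[
\ell(w)=\phi(w/s)e^{-R^2|w|^2},\qquad I(\xi)=\int h_1(x')\,e\big(-\xi'\cdot x'-\tau\cdot P(x')\big)\,\rd x'
\]
and $h_1(x')=\phi((x'-x_0')/s)$. We have $\widehat\ell(0)\ge cR^{-m}$ and $|\nabla\widehat\ell|\le CR^{-m-1}$. So $|\widehat\ell(\tau)|\ge cR^{-m}$ for $|\tau|\le c_2R$.

The phase in $I(\xi)$ is quadratic with Hessian $-\xi_dA$. Its critical point $x_*$ depends only on the line $\R\xi$, in a Lipschitz way near $\R\xi_0$, and equals $x_0'$ for $\xi=\xi_0$. For $\xi\in\Gamma(\xi_0)\setminus\{0\}$ we therefore have $|\xi_d|\ge c|\xi|$ and $h_1(x_*)=1$. By the formula for the Fourier transform of an imaginary Gaussian,
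\[
|I(\xi)|=\frac{|\xi_d|^{-k/2}}{\sqrt{\det A}}\,\Big|\int\widehat h_1(\zeta)\,e\Big(\zeta\cdot x_*+\frac{\zeta\cdot A^{-1}\zeta}{2\xi_d}\Big)\rd\zeta\Big|.
\]
The last integral differs from $h_1(x_*)$ by at most $C|\xi_d|^{-1}\int|\zeta|^2|\widehat h_1|\le C/(s^2|\xi|)$. Consequently
\[
|\widehat\Psi(\xi)|\ge cR^{-m}|\xi|^{-k/2}\qquad\text{for }\xi\in\Gamma(\xi_0),\ |\xi|\ge C''s^{-2}.
\]

On this set $|\xi|^{-l}\le R^{k-l}|\xi|^{-k}$. By \eqref{eq:planch}, the integral of $|\widehat\mu_0|^2|\xi|^{-l}$ over it is at most $C\mathsf e^2s^{-2r}R^{k-l}$. Now use $|\widehat\mu|\le Cs^{-d}(|\widehat\mu_0|+|\widehat\chi|)$ and $\int|\widehat\chi|^2\le C$. The remaining frequencies $|\xi|<C''s^{-2}$ contribute at most $Cs^{-2d}$, because $|\widehat\mu|\le1$.
\end{proof}

\subsection{Hyperplanes of normal directions}

If a small part of $\mathcal G$ is removed, the normals of the remaining maps still fill most hyperplanes completely.

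\begin{lemma}\label{lem:dir}
Let $\mathcal B\subset\mathcal G$ be measurable. For $x\in X$ let $\Omega_x$ be the closure of the union of the lines $\R\xi$, over all admissible normals $\xi$ at $x$ of maps in $\mathcal G\setminus\mathcal B$. There is $x_0\in X$ such that a uniform unit vector $v\in\R^d$ satisfies $v^\perp\subset\Omega_{x_0}$ with probability at least $1-C_d\,\mathsf P(\mathcal B)$. The constant $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}
Fix one of the $d$ copies of the family. Let $F(A,E,b,y)$ be the indicator of those maps which have a zero in $X$ and do not belong to $\mathcal G\setminus\mathcal B$. Then $\|F\|_2^2\le C\mathsf P(\mathcal B)$. With $b$ and $y$ given by \eqref{eq:inc}, put
\[
TF(x,p,t)=\int F(A,E,b,y)\,\rd A\,\rd E.
\]
Let $V_0$ be the volume of the set of pairs $(A,E)$. If $x\in X$, $(p,t)\in[-1,1]^{d-1}$ and $TF(x,p,t)<V_0$, then $(-p,t,1)\in\Omega_x$.

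Choose a real Schwartz function $\rho$ on $\R^{m-1}$ with compactly supported Fourier transform and $\rho\ge1$ on $[-1,1]^{m-1}$. Put $h_x(p,t)=\rho(t)\,TF(x,p,t)$. We claim that
\begin{equation}\label{eq:smooth}
\int_X\|h_x\|^2_{H^{(d-1)/2}(\R^{d-1})}\,\rd x\le C\|F\|_2^2.
\end{equation}

{\bf Averaging over $A$:} Let $F_0(A,b,y_m)$ be $F$ with $E$ and $y''$ fixed, and put
\[
T_0F_0(x',x_d,p)=\int F_0\big(A,\ p-Ax',\ x_d-p\cdot x'+\tfrac12x'\cdot Ax'\big)\,\rd A.
\]
Its Fourier transform in $(p,x_d)$ at $(\zeta,\tau)$ is
\[
I(x',\zeta,\tau)=\int F_0(A,b,y_m)\,e\big(-(\zeta+\tfrac\tau2x')\cdot Ax'-(\zeta+\tau x')\cdot b-\tau y_m\big)\,\rd A\,\rd b\,\rd y_m.
\]
Apply the Cauchy--Schwarz inequality in the off-diagonal entries of $A$, which range over a bounded set. What remains is the Fourier transform of $F_0$ in the variables $A_{ii}$, $b_i$ and $y_m$, at the frequencies
\[
\mathsf a_i=\zeta_ix_i+\tfrac\tau2x_i^2,\qquad\mathsf b_i=\zeta_i+\tau x_i,\qquad\tau.
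\]
The map $(x_i,\zeta_i)\mapsto(\mathsf a_i,\mathsf b_i)$ has Jacobian $\zeta_i$. For $\tau\ne0$ it is at most two-to-one, since $\mathsf b_i^2-2\tau\mathsf a_i=\zeta_i^2$. So Plancherel's theorem gives
\[
\int|\zeta_1\cdots\zeta_k|\,|I(x',\zeta,\tau)|^2\,\rd x'\,\rd\zeta\,\rd\tau\le C\|F_0\|_2^2.
\]

The definition of $T_0$ is invariant under orthogonal changes of coordinates in $\R^k$. Averaging over them, we may replace $|\zeta_1\cdots\zeta_k|$ by $|\zeta|^k$. Cauchy--Schwarz in all entries of $A$ also gives $\int|I|^2\,\rd\zeta\,\rd\tau\le C\|F_0\|_2^2$ for each $x'$. Writing $\mathcal F_p$ for the Fourier transform in $p$, we obtain
\begin{equation}\label{eq:T0}
\int_{[0,1]^k}\int_\R\int_{\R^k}(1+|\zeta|)^k\,|\mathcal F_pT_0F_0(x',x_d,\zeta)|^2\,\rd\zeta\,\rd x_d\,\rd x'\le C\|F_0\|_2^2.
\end{equation}
For $m=1$ this proves \eqref{eq:smooth}.

{\bf Averaging over $E$:} Let $m\ge2$. Let $\Theta(x,\zeta,E)$ be the function $\mathcal F_pT_0F_0(x',x_d,\zeta)$ belonging to $E$ and $y''=x''-Ex'$. By \eqref{eq:inc},
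\[
\mathcal F_pTF(x,\zeta,t)=\int\Theta(x,\zeta,E)\,e(-t\cdot E\zeta)\,\rd E.
\]
For $\zeta\ne0$, integrate first over the matrices with a given value of $E\zeta/|\zeta|$. The right-hand side becomes $\widehat\Theta_1(|\zeta|t)$, where $\Theta_1$ is supported in the unit ball of $\R^{m-1}$ and $\|\Theta_1\|_2^2\le C\int|\Theta|^2\,\rd E$. Hence the function $t\mapsto\rho(t)\widehat\Theta_1(|\zeta|t)$ has only frequencies of size at most $|\zeta|+C$. Its squared $L_2$-norm is at most $C(1+|\zeta|)^{1-m}\int|\Theta|^2\,\rd E$. Since $(d-1)+(1-m)=k$,
\[
\|h_x\|^2_{H^{(d-1)/2}}\le C\iint(1+|\zeta|)^k\,|\Theta(x,\zeta,E)|^2\,\rd E\,\rd\zeta.
\]
Integrate over $x$, substitute $y''$ for $x''$, and apply \eqref{eq:T0}. This proves \eqref{eq:smooth}.

{\bf Restriction to hyperplanes:} For almost every $v$, the condition $(-p,t,1)\perp v$ defines an affine hyperplane $\Pi_v\subset\R^{d-1}$. Given its direction, its signed distance from the origin is distributed like $v_d/|(v_1,\dots,v_{d-1})|$, which has a bounded density. As $\dim\Pi_v=d-2$, the space $H^{(d-1)/2}(\Pi_v)$ embeds into $L_\infty(\Pi_v)$. For $d=2$ the hyperplane is a point and this is trivial. Integrating over parallel hyperplanes, we get
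\[
\mathbb E_v\|h_x\|^2_{L_\infty(\Pi_v)}\le C\|h_x\|^2_{H^{(d-1)/2}(\R^{d-1})}.
\]

By \eqref{eq:smooth} and Markov's inequality there is $x_0\in X$ such that, with probability at least $1-C_d\mathsf P(\mathcal B)$, we have $\|h_{x_0}\|_{L_\infty(\Pi_v)}<V_0$ in all $d$ copies. Take such a $v$. Every non-zero $\xi\in v^\perp$, divided by its entry of largest modulus, has the form $(-p,t,1)$ with $(p,t)\in[-1,1]^{d-1}$ in one of the copies. So almost every $\xi\in v^\perp$ lies in $\Omega_{x_0}$. Since $\Omega_{x_0}$ is closed, $v^\perp\subset\Omega_{x_0}$.
\end{proof}

\subsection{The two thresholds}

\begin{theorem}\label{thm:lower}
There are $\delta_0=\delta_0(d)>0$ and $c=c(d,r)>0$ with the following property. Let $\eta\in(0,1]$, $\eta_*=c\,\eta^{3d+2r}$ and $\beta\ge1$. For a rule $Q$ with at most $n$ nodes, $n\ge1$, put
\[
\mathcal B=\big\{G\in\mathcal G\colon\err_{r,\eta}(Q,G,\beta)>\eta_*\,\mathrm{MC}(n,\beta)\big\}.
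\]
\begin{enumerate}
\item[(i)] If $n\le\eta_*\beta^{d/2}$, then $\mathsf P(\mathcal B)>0$.
\item[(ii)] If $n\le\eta_*\beta^{(d-1)/2}$, then $\mathsf P(\mathcal B)\ge\delta_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We recall the Cassels--Montgomery argument. Let $\mu$ be a probability measure supported on at most $n$ points, and let $\mathcal V\subset\R^d$ be a subspace of dimension $j$. Then
\begin{equation}\label{eq:CM}
\int_{\mathcal V\cap\{|\xi|\le\varrho\}}|\widehat\mu|^2\ge(\varrho/\sqrt d)^j/n\qquad\text{for all }\varrho>0.
\end{equation}
Indeed, $\widehat\mu|_{\mathcal V}$ is the Fourier transform of the projection $\sum_i\mu_i\delta_{z_i}$ of $\mu$ onto $\mathcal V$. Let $\mathcal K\ge0$ be the Fej\'er kernel on $\mathcal V$ with $\widehat{\mathcal K}(\xi)=\prod_{i\le j}(1-\sqrt d\,|\xi_i|/\varrho)_+$. The left-hand side of \eqref{eq:CM} is at least $\sum_{i,i'}\mu_i\mu_{i'}\mathcal K(z_i-z_{i'})\ge\mathcal K(0)/n$.

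Let $\delta_0=1/(2C_d)$. Put $l=0$ in case (i) and $l=1$ in case (ii), and suppose that the claim fails. Take $x_0$ from Lemma~\ref{lem:dir}. In case (i), $\Omega_{x_0}$ contains almost every hyperplane $v^\perp$ and so equals $\R^d$. In case (ii), it contains $v^\perp$ with probability at least $1/2$.

We use the notation of Lemma~\ref{lem:loc}. If $c$ is small, then $\eta_*\le c_2s^{d+r}$, and $1\le n\le\eta_*R^d$ forces $R\ge1/s$. So that lemma applies to every admissible normal at $x_0$ of a map in $\mathcal G\setminus\mathcal B$, always with the same measure $\mu$. The set $\Omega=\Omega_{x_0}\cap\{|\xi|\le c_2R\}$ is covered by at most $Cs^{1-d}$ of the corresponding sets $\Gamma(\xi_0)$. Therefore
\begin{equation}\label{eq:up}
\int_\Omega|\widehat\mu|^2\frac{\rd\xi}{|\xi|^l}\le C\eta^{-3d-2r}\Big(1+\eta_*^2\,\frac{R^m}n\,R^{k-l}\Big)\le2Cc\,\frac{R^{d-l}}n,
\end{equation}
where we used $1\le\eta_*R^{d-l}/n$. Here $C$ does not depend on $c$.

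On the other hand, the left-hand side of \eqref{eq:up} is at least $c'R^{d-l}/n$, with $c'>0$ independent of $c$. In case (i) this is \eqref{eq:CM} with $\mathcal V=\R^d$. In case (ii) it follows from \eqref{eq:CM} with $\mathcal V=v^\perp$ and the polar coordinate identity
\[
\mathbb E_v\int_{v^\perp}H=c_d\int_{\R^d}H(\xi)\,\frac{\rd\xi}{|\xi|},\qquad H=|\widehat\mu|^2\,\mathbf 1_\Omega.
\]
For small $c$ this is a contradiction.
\end{proof}

Take a small fixed $\eta$ in part (i). The maps within distance $\eta$ of $\mathcal G$ then have zeros and form a bounded set in $C^r$. Together with Remark~\ref{rem:compare}(a), this shows that the worst case threshold for deterministic rules is $\beta^{d/2+o(1)}$.

In part (ii) it is essential that $\delta_0$ does not depend on $\eta$. This gives the counterpart of Theorem~\ref{thm:upper}.

\begin{corollary}\label{cor:rand}
Let $r\in\mathbb N$, $\eps>0$ and $\eta_n=1/\log n$. Let $\beta_n\ge1$ satisfy $n\le\beta_n^{(d-1)/2-\eps}$, and let $Q_n$ be any random rules with at most $n$ nodes. Then there is a regular quadratic map $G\in\mathcal G$ such that
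\[
\limsup_{n\to\infty}\ \mathbb P\Big(\err_{r,\eta_n}(Q_n,G,\beta_n)>c\,(\log n)^{-3d-2r}\,\mathrm{MC}(n,\beta_n)\Big)\ge\delta_0.
\]
\end{corollary}

\begin{proof}
For large $n$, part (ii) applies to every realization of $Q_n$. By Fubini's theorem, the $\mathsf P$-average over $G$ of the displayed probability is at least $\delta_0$. The reverse Fatou lemma gives the claim.
\end{proof}

Near the threshold $n=\beta^{(d-1)/2}$ we have $\mathrm{MC}(n,\beta)\approx\beta^{(d+m-1)/4}/n$. So Corollary~\ref{cor:rand} also shows that \eqref{eq:upe} cannot hold for all $\eps$ with a smaller exponent of $\beta$, even if weights are allowed. To see this, suppose that it did, and take $n$ with $n^{1-\eps}\approx\beta^{(d-1)/2}$. The bound obtained there would lie below $\mathrm{MC}(n,\beta)$ by a fixed power of $\beta$. Corollary~\ref{cor:rand} excludes this only just below the threshold, where Theorem~\ref{thm:upper} makes no claim. The optimality statement must therefore be narrowed as follows: no bound $C\beta^an^{-1+\eps}$ with $a<(d+m-1)/4$ can hold, in the sense of Theorem~\ref{thm:upper} and for every $\eps$, on both sides of the threshold.

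\section{Illustrating Example}\label{sec:ex}

Let $m=d-1$ and
\[
G_i(x)=x_{i+1}-\frac{1+x_i+x_i^2}4,\qquad i=1,\dots,d-1.
\]
Then $u=u_{G,\beta}$ is a density of Rosenbrock type, concentrated near a bent curve. At every zero of $G$ we have $x_2,\dots,x_d\in[1/4,3/4]$. The matrix $(\partial_2G,\dots,\partial_dG)$ is triangular with unit diagonal, so $G$ is regular.

We first evaluate \eqref{eq:DRZ}. By the chain rule,
\[
\partial_1\cdots\partial_du(x)=\beta^{d/2}\,\Upsilon\big(x,\sqrt\beta\,G(x)\big)+O\big(\beta^{(d-1)/2}e^{-\beta|G(x)|^2/2}\big),
\]
where $\Upsilon(x,\cdot)$ is the derivative of $e^{-|w|^2}$ in the directions $\partial_1G(x),\dots,\partial_dG(x)$. None of these vectors vanishes, so $\Upsilon(x,\cdot)$ is not identically zero. Integration in the coordinates $(x_1,G)$ gives, for large $\beta$,
\[
\|u\|_D\ge\int_{[0,1]^d}|\partial_1\cdots\partial_du|\ge c\beta^{d/2}\int_{[0,1]^d}u.
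\]
Since $D_{\lambda_d}(P_n)\ge1/(2n)$, the right-hand side of \eqref{eq:DRZ} is at least $c\|f\|_{H_1}$ for every point set with $n\le\beta^{d/2}$.

Next fix one coordinate $x_i$. The map from the other coordinates to $G(x)$ is injective, with Jacobian at least $4^{-d}$ in modulus. By \eqref{eq:vol}, the marginal densities of $\pi$ are therefore bounded uniformly in $\beta$. For $n\le\beta^{d/2}$, Corollary~\ref{cor:disc} now gives, with probability at least $1-C(\log n)^{-1/2}$,
\[
|S(f,u)-Q(f,u)|\le C\,\|f\|_{H_1}\,\frac{\beta^{(d-1)/2}}{n^{1-\eps}}\qquad\text{for all }f\in H_1.
\]

For instance, let $d=2$ and $n\approx\beta^{3/4}$. The Monte Carlo bound is of order $n^{-1/6}$, and \eqref{eq:DRZ} does not tend to zero. With probability tending to one, Corollary~\ref{cor:disc} gives the error $O(n^{-1/3+\eps})$ on the unit ball of $H_1$. For smooth $f$, Theorem~\ref{thm:upper} gives the same rate with equal weights, and every polynomial rate with the weights of Algorithm~\ref{alg:lat}.

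\end{document}
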